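# A Short Proof of the Asymptotic Efficiency of Covariance Tapering in Transformed Matérn Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance tapering makes the best linear unbiased predictor (BLUP) cheaper to compute for large spatial data sets. Hirano and Yajima (2013) studied it for a nonlinear transformation of a Gaussian Matérn field, observed at locations that lie in a bounded set and accumulate at the prediction point. Under a summability condition on the Hermite coefficients of the transformation and a decay condition on the spectral density of the taper, they showed that the tapered BLUP, the BLUP and the optimal predictor have asymptotically equal mean squared errors. This paper gives a short, self-contained proof of their theorem, with both conditions slightly weakened. One exact identity for convolutions replaces all of their spectral estimates, and it requires neither induction nor a division of the frequency domain. The fact about misspecified kriging that the argument needs is also proved directly.

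**Key words:** Convolution, Covariance tapering, Infill asymptotics, Kriging, Spectral density, Transformed random field

## 1 Introduction

Kriging from $n$ observations involves an $n\times n$ linear system, which is expensive to solve when $n$ is large. Furrer et al. (2006) made the system sparse by multiplying the covariance function by a compactly supported correlation function. For the Matérn model and a sufficiently smooth taper, they showed that the resulting tapered BLUP is asymptotically as accurate as the BLUP in mean squared error (MSE). Their proof rests on the theorem of Stein (1993) about misspecified spectral densities. Stein (2013) studied tapers further.

Skewed or positive data are often modeled as a transformation of a Gaussian field, and the optimal predictor is then generally nonlinear. Hirano and Yajima (2013, Theorem 3) proved that, for a latent Matérn field and a sufficiently regular transformation and taper, the tapered BLUP is asymptotically efficient even against this predictor. Most of their proof concerns convolution powers of the Matérn spectral density. They bound these powers in polar coordinates (Lemma B.2), find their tails by an induction with five regions of integration (Lemma B.3), and derive the bounds again with the taper present (Lemma C.3). They also invoke Stein's theorem and Proposition 1 of Furrer et al. (2006).

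The closest later work is Bevilacqua and Araya (2026), who allow several latent fields and more general spectral densities. Their Theorems 1 and 2 concern untapered predictors and locations dense in the domain, so they do not include the theorem above. As outlined in their Section 3, which is the basis of our comparison, their argument also combines a tail limit for each convolution power with a bound uniform in the power. Two devices used below appear in their paper. One computes the optimal MSE from a conditionally independent copy. The other bounds the MSEs from above by using the kriging weights of the latent field.

In this paper we prove the whole theorem of Hirano and Yajima, under slightly weaker hypotheses, from textbook facts about Hermite polynomials, Fourier transforms and Hilbert spaces. The main simplification is the identity (B.2). It writes the ratio of a convolution to the Matérn density as a sum of averages of bounded functions whose limits are evident. The uniform bound, the tail limit and the effect of the taper all follow from this one formula. The theorem and its corollary then come from a single chain of inequalities.

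Several ingredients have a history. Tail limits for convolutions belong to the theory of subexponential densities (Chover et al. 1973; Kaleta and Ponikowski 2022). The identity (B.2) is a smooth counterpart of the decomposition by the largest summand in Asmussen and Kroese (2006). Weight inequalities such as (B.1) are standard for convolution algebras (Brandenburg 1975). Our proof of Stein's result uses the idea that low frequencies carry a vanishing share of the prediction error (Stein 1999), and it is related to the compactness criterion of Kirchner and Bolin (2022).

Section 2 describes kriging in the frequency domain. Section 3 introduces the model and states the main result, and Section 4 concludes. Appendices A–C contain the complete proofs.

## 2 Spatial prediction in the frequency domain

Throughout, $\boldsymbol s_0,\boldsymbol s_1,\boldsymbol s_2,\ldots$ are distinct points of a bounded set $D\subset\mathbb R^d$, and $\boldsymbol s_0$ is an accumulation point of the sequence. We predict at $\boldsymbol s_0$ from observations at $\boldsymbol s_1,\ldots,\boldsymbol s_n$. This is the setting of Hirano and Yajima (2013), where distinctness is implicit because the inverse matrices and MSE ratios must exist. We write $x_n\sim y_n$ if $x_n/y_n\to1$.

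A spectral density is an even, nonnegative, integrable function $g$ on $\mathbb R^d$. Its covariance function is $C(\boldsymbol h)=\int \exp(i\boldsymbol\lambda'\boldsymbol h)g(\boldsymbol\lambda)d\boldsymbol\lambda$. If a field $Z$ has known mean $\mu$ and spectral density $g$, the predictor $\mu+\sum_{k=1}^n a_k(Z(\boldsymbol s_k)-\mu)$ has MSE

$$
\|r\|_g^2=\int_{\mathbb R^d}|r(\boldsymbol\lambda)|^2g(\boldsymbol\lambda)d\boldsymbol\lambda,
\qquad
r(\boldsymbol\lambda)=\exp(i\boldsymbol\lambda'\boldsymbol s_0)-\sum_{k=1}^n a_k\exp(i\boldsymbol\lambda'\boldsymbol s_k).
$$

Suppose that $g>0$, and put $(\Sigma)_{kl}=C(\boldsymbol s_k-\boldsymbol s_l)$ and $(\boldsymbol c)_k=C(\boldsymbol s_k-\boldsymbol s_0)$ for $1\le k,l\le n$. Distinct exponentials are linearly independent, so $\Sigma$ is invertible and $\|r\|_g>0$.

The BLUP under $g$ has the weights $\Sigma^{-1}\boldsymbol c$, which minimize $\|r\|_g$. We denote the corresponding function $r$ by $r_n^g$. The equations $\Sigma\boldsymbol a=\boldsymbol c$ say that

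$$
r_n^g\perp\exp(i\boldsymbol\lambda'\boldsymbol s_k)\quad\text{in }L^2(g),\qquad k=1,\ldots,n. \tag{1}
$$

We need the following variant of Stein's theorem. It is proved in Appendix C.

**Theorem 1 (after Stein (1993))** *Let $f$ and $g$ be spectral densities. Suppose that $g>0$, that $1/g$ is bounded by a polynomial, and that $f(\boldsymbol\lambda)/g(\boldsymbol\lambda)\to c<\infty$ as $\|\boldsymbol\lambda\|\to\infty$. Then*

$$
\frac{\|r_n^g\|_f^2}{\|r_n^g\|_g^2}\to c\quad\text{as }n\to\infty.
$$

## 3 Tapered prediction of transformed random fields

### 3.1 Transformed random fields

Let $\{Y(\boldsymbol s)\}$ be a stationary Gaussian field with mean zero, unit variance and the Matérn covariance function $C_Y$. Its spectral density is

$$
f_Y(\boldsymbol\lambda)=\frac{A}{(\alpha^2+\|\boldsymbol\lambda\|^2)^{p/2}},\qquad p=2\nu+d>1,
$$

where $\alpha,\nu>0$ and the constant $A$ makes $f_Y$ a probability density.

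We observe $Z(\boldsymbol s)=T(Y(\boldsymbol s))$, where $0<\operatorname{var}Z(\boldsymbol s)<\infty$. Expand $T=\sum_{j\ge0}\alpha_jH_j$ in Hermite polynomials and set

$$
b_j=\alpha_j^2\,j!,\qquad G(t)=\sum_{j\ge1}b_jt^j,\qquad m=\sum_{j\ge1}jb_j>0.
$$

By (A.1) of Appendix A, $Z$ has mean $\mu_Z=\alpha_0$ and covariance function $C_Z=G(C_Y)$. The power $C_Y^j$ has spectral density $f_Y^{*j}$, the convolution of $j$ copies of $f_Y$. Since $\sum_{j\ge1} b_j<\infty$, termwise integration shows that $Z$ has the positive spectral density

$$
f_Z=\sum_{j\ge1}b_jf_Y^{*j}. \tag{2}
$$

Let $\boldsymbol Y$ and $\boldsymbol Z$ be the vectors of values of the two fields at $\boldsymbol s_1,\ldots,\boldsymbol s_n$. A subscript on $\boldsymbol c$ or $\Sigma$ indicates the covariance function from which it is formed. The optimal predictor and the BLUP are

$$
\hat Z(\boldsymbol s_0)=E[Z(\boldsymbol s_0)\mid\boldsymbol Y],\qquad
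\hat Z^{BLUP}(\boldsymbol s_0)=\mu_Z+\boldsymbol c_Z'\Sigma_Z^{-1}(\boldsymbol Z-\mu_Z\boldsymbol 1).
$$

Writing $r_n^Y$ for $r_n^{f_Y}$, the kriging variance of the latent field is

$$
v_n=\|r_n^Y\|_{f_Y}^2=1-\boldsymbol c_Y'\Sigma_Y^{-1}\boldsymbol c_Y>0.
$$

### 3.2 Covariance tapering

Let $C_\theta$ be a continuous correlation function that vanishes for $\|\boldsymbol h\|\ge\theta$. It has a continuous spectral density $f_\theta$, which is a probability density. The tapered covariance function $C_{tap}=C_ZC_\theta$ has the positive spectral density $f_{tap}=f_Z*f_\theta$, and the tapered BLUP is

$$
\hat Z^{tapBLUP}(\boldsymbol s_0)=\mu_Z+\boldsymbol c_{tap}'\Sigma_{tap}^{-1}(\boldsymbol Z-\mu_Z\boldsymbol 1).
$$

Write $r_n^{tap}$ for $r_n^{f_{tap}}$. The true MSE of this predictor is $\|r_n^{tap}\|_{f_Z}^2$, while the MSE reported by the tapered model is $\|r_n^{tap}\|_{f_{tap}}^2$.

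The taper condition of Furrer et al. (2006), adopted by Hirano and Yajima (2013), requires

$$
0<f_\theta(\boldsymbol\lambda)\le M_\theta(1+\|\boldsymbol\lambda\|^2)^{-\nu-d/2-\epsilon}
$$

for some $\epsilon>0$ and $M_\theta<\infty$. We use only its consequence

$$
f_\theta(\boldsymbol\lambda)/f_Y(\boldsymbol\lambda)\to0\quad\text{as }\|\boldsymbol\lambda\|\to\infty. \tag{3}
$$

### 3.3 Main result

**Theorem 2** *In the setting above, suppose that (3) holds and that*

$$
\sum_{j\ge1}\alpha_j^2\,j!\,j^{2\nu+d}<\infty. \tag{4}
$$

*Then $m<\infty$ and, as $n\to\infty$,*

$$
E[\hat Z^{tapBLUP}(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2
\sim E[\hat Z^{BLUP}(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2
\sim E[\hat Z(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2
\sim mv_n.
$$

Theorem 3 of Hirano and Yajima (2013) asserts that the ratios of these three MSEs tend to one. It assumes the taper condition, and (4) with the larger exponent $2\nu+d+\max\{1,2\epsilon\}$. It is therefore contained in Theorem 2. The same proof gives their corollary on the reported MSE.

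**Corollary 1** *With the assumptions of Theorem 2,*

$$
C_{tap}(\boldsymbol 0)-\boldsymbol c_{tap}'\Sigma_{tap}^{-1}\boldsymbol c_{tap}\sim E[\hat Z(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2.
$$

The constant $m$ is explicit in their two examples, where $\mu\in\mathbb R$ and $\sigma>0$.

EXAMPLE 1 (Squared field). For $T(x)=(\sigma x+\mu)^2$ we have $G(t)=4\mu^2\sigma^2t+2\sigma^4t^2$. Thus (4) holds and $m=4\sigma^2(\mu^2+\sigma^2)$.

EXAMPLE 2 (Log-Gaussian field). For $T(x)=\exp(\sigma x+\mu)$ we have $G(t)=e^{2\mu+\sigma^2}(e^{\sigma^2t}-1)$. Thus (4) holds and $m=\sigma^2e^{2\mu+2\sigma^2}$.

**Remark 1.** Condition (4) is used only to show that $m<\infty$ and that $f_Z/f_Y$ is bounded with limit $m$. If $\nu=1/2$, then $C_Y(\boldsymbol h)^j=\exp(-j\alpha\|\boldsymbol h\|)$ and

$$
\frac{f_Y^{*j}(\boldsymbol\lambda)}{f_Y(\boldsymbol\lambda)}
=j\left(\frac{\alpha^2+\|\boldsymbol\lambda\|^2}{j^2\alpha^2+\|\boldsymbol\lambda\|^2}\right)^{(d+1)/2}\le j.
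$$

Hence $m<\infty$ suffices in this case, which recovers Remark 1 of Hirano and Yajima (2013).

**Remark 2.** Let $\omega_j$ equal $j$, $j(1+\log j)$ or $j^\nu$ according as $\nu<1$, $\nu=1$ or $\nu>1$. By a finer argument, Bevilacqua and Araya (2026, Proposition 4) show that $f_Z/f_Y$ is bounded with limit $m$ whenever $\sum_j b_j\omega_j<\infty$. By Remark 1, their proposition allows this weaker condition to replace (4). Our proof of Theorem 2 does not use their proposition.

## 4 Conclusion and future studies

Under (3) and (4), the efficiency of the tapered BLUP comes from one number, $m=G'(1)$, arising in two ways. It is the limiting ratio of the optimal MSE to the latent kriging variance. It is also the high frequency limit of both $f_Z/f_Y$ and $f_{tap}/f_Y$, because tail constants add under convolution and the tail constant of the taper is zero.

The proof uses weak convergence and gives no rate. It also keeps the taper range fixed and treats the mean and covariance function as known. Rates, shrinking taper ranges and estimated parameters would need further arguments.

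## Appendix A: Hermite polynomials and the optimal predictor

The polynomials $H_j(x)=e^{x^2/2}(-d/dx)^je^{-x^2/2}$, $j\ge0$, form an orthogonal basis of $L^2$ for the standard normal law. If $U$ and $V$ are jointly normal with means zero, unit variances and correlation $\rho$, then $E[H_j(U)H_k(V)]$ equals $j!\rho^j$ for $j=k$ and zero otherwise (see, e.g., Granger and Newbold 1976). Expanding $T$ gives

$$
E[T(U)]=\alpha_0,\qquad \operatorname{cov}(T(U),T(V))=G(\rho). \tag{A.1}
$$

The equality in the next lemma is formula (7) of Hirano and Yajima (2013). We derive it as in Bevilacqua and Araya (2026, Proposition 2).

**Lemma A.1.** *If $m<\infty$, then*

$$
E[\hat Z(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2=G(1)-G(1-v_n)\sim mv_n.
$$

*Proof.* Write $Y(\boldsymbol s_0)=\hat Y+\xi$, where $\hat Y=\boldsymbol c_Y'\Sigma_Y^{-1}\boldsymbol Y$ and $\xi$ is $N(0,v_n)$ and independent of $\boldsymbol Y$. Let $\xi^*$ be a copy of $\xi$ independent of $(\boldsymbol Y,\xi)$.

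Given $\boldsymbol Y$, the variables $T(\hat Y+\xi)$ and $T(\hat Y+\xi^*)$ are independent with common mean $\hat Z(\boldsymbol s_0)$. Their unconditional covariance is therefore $\operatorname{var}\hat Z(\boldsymbol s_0)$. Their arguments have unit variances and correlation $1-v_n$, so this covariance is $G(1-v_n)$ by (A.1). The MSE is $\operatorname{var}Z(\boldsymbol s_0)-\operatorname{var}\hat Z(\boldsymbol s_0)$, which proves the equality.

Predicting $Y(\boldsymbol s_0)$ by a single observation shows that

$$
v_n\le2\min_{1\le k\le n}\{1-C_Y(\boldsymbol s_k-\boldsymbol s_0)\}\to0.
$$

Finally, $G$ has left derivative $m$ at $1$, because $(1-t^j)/(1-t)$ increases to $j$ as $t\uparrow1$. □

## Appendix B: Tails of $f_Z$ and $f_{tap}$

Put $w=1/f_Y$. All limits in this appendix are taken as $\|\boldsymbol\lambda\|\to\infty$.

**Lemma B.1.** *Let $g_1,\ldots,g_k$ be probability densities on $\mathbb R^d$ such that $wg_l\le M$ and $wg_l\to c_l$ for each $l$. Then $g=g_1*\cdots*g_k$ satisfies*

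$$
wg\le Mk^p,\qquad wg\to c_1+\cdots+c_k.
$$

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Up to a constant factor, $w(\boldsymbol x)^{1/p}$ is the length of $(\alpha,\boldsymbol x)\in\mathbb R^{d+1}$. It is subadditive, since $\|(\alpha,\boldsymbol x+\boldsymbol y)\|\le\|(\alpha,\boldsymbol x)\|+\|\boldsymbol y\|$. Hölder's inequality then gives

$$
w(\boldsymbol x_1+\cdots+\boldsymbol x_k)\le k^{p-1}\{w(\boldsymbol x_1)+\cdots+w(\boldsymbol x_k)\}. \tag{B.1}
$$

The value $g(\boldsymbol\lambda)$ is the integral of $g_1(\boldsymbol x_1)\cdots g_k(\boldsymbol x_k)$ over $\boldsymbol x_1+\cdots+\boldsymbol x_k=\boldsymbol\lambda$, and any $k-1$ of the vectors may serve as variables of integration. Multiply the integrand by

$$
1=\sum_{l=1}^k\frac{w(\boldsymbol x_l)}{w(\boldsymbol x_1)+\cdots+w(\boldsymbol x_k)},
$$

and in the $l$-th term eliminate $\boldsymbol x_l=\boldsymbol\lambda-\sum_{j\ne l}\boldsymbol x_j$. This yields the identity

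$$
w(\boldsymbol\lambda)g(\boldsymbol\lambda)=\sum_{l=1}^k\int
\frac{w(\boldsymbol\lambda)}{w(\boldsymbol x_1)+\cdots+w(\boldsymbol x_k)}\;(wg_l)(\boldsymbol x_l)
\prod_{j\ne l}g_j(\boldsymbol x_j)d\boldsymbol x_j. \tag{B.2}
$$

In the $l$-th term, $\prod_{j\ne l}g_j(\boldsymbol x_j)d\boldsymbol x_j$ is a probability measure that does not depend on $\boldsymbol\lambda$. By (B.1), the function integrated against it is at most $Mk^{p-1}$. This proves the bound.

Now fix the $\boldsymbol x_j$ with $j\ne l$. Then $\boldsymbol x_l-\boldsymbol\lambda$ is fixed, so $w(\boldsymbol x_l)/w(\boldsymbol\lambda)\to1$, while $w(\boldsymbol x_j)/w(\boldsymbol\lambda)\to0$ for $j\ne l$. Hence the fraction in (B.2) tends to $1$, and $(wg_l)(\boldsymbol x_l)\to c_l$. Bounded convergence proves the limit. □

**Lemma B.2.** *Under (3) and (4), $f_Z/f_Y\to m$ and $f_{tap}/f_Y\to m$. Moreover, $1/f_{tap}$ is bounded by a polynomial.*

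*Proof.* Lemma B.1 with every factor equal to $f_Y$ gives $wf_Y^{*j}\le j^p$ and $wf_Y^{*j}\to j$. By (2), (4) and dominated convergence, $wf_Z$ is bounded and tends to $m$.

The function $wf_\theta$ is continuous and tends to $0$, so it is bounded too. Lemma B.1 with the two factors $f_Z/G(1)$ and $f_\theta$ gives $wf_{tap}\to m$.

The positive function $f_{tap}$ is continuous, being the convolution of a bounded function with an integrable one. Since $m>0$, it follows that $wf_{tap}$ is bounded away from zero. Thus $1/f_{tap}$ is at most a constant multiple of $w$. □

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1**

Put $u_n=r_n^g/\|r_n^g\|_g$. Let $\mathcal H$ be the closed span in $L^2(g)$ of the functions $\exp(i\boldsymbol\lambda'\boldsymbol s_k)$, $k\ge1$. A subsequence of the locations tends to $\boldsymbol s_0$, so $\exp(i\boldsymbol\lambda'\boldsymbol s_0)\in\mathcal H$ by dominated convergence. The $u_n$ are thus unit vectors in $\mathcal H$. By (1), each spanning function is orthogonal to $u_n$ for all large $n$. Hence $u_n\to0$ weakly in $\mathcal H$, and so also in $L^2(g)$.

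Take a smooth, compactly supported function equal to $1$ on $D$, and write it as $\boldsymbol s\mapsto\int\exp(i\boldsymbol x'\boldsymbol s)\psi(\boldsymbol x)d\boldsymbol x$ with $\psi$ a Schwartz function. Then

$$
u_n(\boldsymbol\lambda)=\int_{\mathbb R^d}u_n(\boldsymbol x)\psi(\boldsymbol x-\boldsymbol\lambda)d\boldsymbol x,
$$

because this formula holds for each exponential occurring in $u_n$. The right side is the inner product in $L^2(g)$ of $u_n$ with $\overline{\psi(\cdot-\boldsymbol\lambda)}/g$, a function whose squared norm is

$$
\int_{\mathbb R^d}\frac{|\psi(\boldsymbol x)|^2}{g(\boldsymbol x+\boldsymbol\lambda)}d\boldsymbol x.
$$

This integral is bounded for $\boldsymbol\lambda$ in any ball, since $1/g$ is bounded by a polynomial. Weak convergence now gives $u_n(\boldsymbol\lambda)\to0$ for every $\boldsymbol\lambda$. The Cauchy–Schwarz inequality shows that the $u_n$ are uniformly bounded on every ball.

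For any $R>0$,

$$
\bigl|\|u_n\|_f^2-c\bigr|
\le\int_{\|\boldsymbol\lambda\|\le R}|u_n|^2\,|f-cg|\,d\boldsymbol\lambda
+\sup_{\|\boldsymbol\lambda\|>R}\left|\frac{f(\boldsymbol\lambda)}{g(\boldsymbol\lambda)}-c\right|.
$$

The integral tends to $0$ as $n\to\infty$ by dominated convergence. Letting $R\to\infty$ afterwards finishes the proof. □

**Proof of Theorem 2 and Corollary 1**

Since $p>1$, (4) implies $m<\infty$. By Lemma B.2, Theorem 1 applies with $(f,g,c)=(f_Z,f_{tap},1)$ and with $(f,g,c)=(f_{tap},f_Y,m)$. Therefore

$$
\begin{aligned}
mv_n&\sim E[\hat Z(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2
&&\text{(Lemma A.1)}\\
&\le E[\hat Z^{BLUP}(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2
&&\text{(the BLUP is a function of }\boldsymbol Y)\\
&\le E[\hat Z^{tapBLUP}(\boldsymbol s_0)-Z(\boldsymbol s_0)]^2=\|r_n^{tap}\|_{f_Z}^2
&&\text{(the tapered BLUP is linear)}\\
&\sim\|r_n^{tap}\|_{f_{tap}}^2
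&&\text{(Theorem 1)}\\
&\le\|r_n^Y\|_{f_{tap}}^2
&&(r_n^{tap}\text{ minimizes this norm)}\\
&\sim m\|r_n^Y\|_{f_Y}^2=mv_n
&&\text{(Theorem 1).}
\end{aligned}
$$

The two ends agree, so every term is asymptotic to $mv_n$. The first three lines give Theorem 2. The term in the fourth line equals $C_{tap}(\boldsymbol 0)-\boldsymbol c_{tap}'\Sigma_{tap}^{-1}\boldsymbol c_{tap}$, which gives Corollary 1. □

## References

[1] Asmussen, S. and Kroese, D. P. (2006). Improved algorithms for rare event simulation with heavy tails. *Advances in Applied Probability*, **38**, 545-558.

[2] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: Fixed-domain asymptotic optimality. arXiv:2610.24115.

[3] Brandenburg, L. H. (1975). On identifying the maximal ideals in Banach algebras. *Journal of Mathematical Analysis and Applications*, **50**, 489-510.

[4] Chover, J., Ney, P. and Wainger, S. (1973). Functions of probability measures. *Journal d'Analyse Mathématique*, **26**, 255-302.

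[5] Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. *Journal of Computational and Graphical Statistics*, **15**, 502-523.

[6] Granger, C. W. J. and Newbold, P. (1976). Forecasting transformed series. *Journal of the Royal Statistical Society, Series B*, **38**, 189-203.

[7] Hirano, T. and Yajima, Y. (2013). Covariance tapering for prediction of large spatial data sets in transformed random fields. *Annals of the Institute of Statistical Mathematics*, **65**, 913-939. Results are numbered here as in Discussion Paper CIRJE-F-823, revision of December 2012.

[8] Kaleta, K. and Ponikowski, D. (2022). On directional convolution equivalent densities. *Electronic Journal of Probability*, **27**. arXiv:2109.06336.

[9] Kirchner, K. and Bolin, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. *Annals of Statistics*, **50**, 1038-1065.

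[10] Stein, M. L. (1993). A simple condition for asymptotic optimality of linear predictions of random fields. *Statistics & Probability Letters*, **17**, 399-404.

[11] Stein, M. L. (1999). Predicting random fields with increasing dense observations. *Annals of Applied Probability*, **9**, 242-273.

[12] Stein, M. L. (2013). Statistical properties of covariance tapers. *Journal of Computational and Graphical Statistics*, **22**, 866-885.
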